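# Rank Minimization with the Optimal Noise Constant via Shrinkage and Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a rank-$k$ matrix to noisy linear measurements is tractable when the measurements satisfy the restricted isometry property. Meka, Jain and Dhillon showed that for $\delta_{2k}=\delta<1/3$, singular value projection converges geometrically to a squared residual within a factor $\left(\frac{1+\delta}{1-3\delta}\right)^2$ of the noise energy. We determine the best factor that an efficient algorithm can achieve. For $\delta_{2k}\le\delta<\sqrt2-1$ we give a first-order algorithm with factor $\frac{1+\delta}{1-\delta}+\epsilon$. Its output has rank at most $k$, and its iteration count is dimension-free and logarithmic in the signal-to-noise ratio. The same guarantee holds for every $\delta<1$ if the isometry holds at rank $tk$, for an integer $t\ge2$ exceeding $4\delta/(1-\delta^2)$. Conversely, under the Exponential Time Hypothesis, no polynomial-time algorithm achieves the factor $\frac{1+\delta}{1-\delta}-\epsilon$, for any fixed $\delta\in(0,1)$.

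## 1 Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ be linear and let $b\in\mathbb R^d$. We consider the robust affine rank minimization problem
$$\mathrm{OPT}=\min\{f(X):\operatorname{rank}X\le k\},\qquad f(X)=\|\mathcal A(X)-b\|^2. \tag{RARMP}$$
Unmarked norms are Euclidean or Frobenius. If $b=\mathcal A(X^*)+e$ with $\operatorname{rank}X^*\le k$, then $\mathrm{OPT}\le\|e\|^2$. The isometry constant $\delta_s$ is the least number such that
$$(1-\delta_s)\|Z\|^2\le\|\mathcal A(Z)\|^2\le(1+\delta_s)\|Z\|^2\qquad\text{whenever }\operatorname{rank}Z\le s .$$

Recht, Fazel and Parrilo [20] introduced this restricted isometry property (RIP) for matrices. Meka, Jain and Dhillon [18] analyzed singular value projection (SVP), which is projected gradient descent for (RARMP). For $\delta=\delta_{2k}<1/3$, the proof of their main theorem gives geometric convergence to
$$f(X)\le (C^2+\epsilon)\|e\|^2\qquad\text{for any } C>\frac{1+\delta}{1-3\delta}.$$
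The resulting factor is $25$ at $\delta=1/4$ and diverges as $\delta\to1/3$.

Later work has mostly taken one of two directions. The first weakens the isometry assumption. Cai and Zhang [6] proved that trace-norm minimization is stable for $\delta_{2k}<1/\sqrt2$ and that this is sharp for that method. The same threshold holds for the matrix Lasso [22, 24]. These results bound the distance to $X^*$, and the residual factors obtained from them by truncation and the triangle inequality do not tend to $1$ as $\delta\to0$. The second direction reaches the value $\mathrm{OPT}$, but with an output of rank larger than $k$ [3, 10, 16]. To our knowledge, the best factor achievable at rank $k$ was not known for any $\delta>0$.

We determine this factor on a range of $\delta$ that strictly contains the range of [18]. It is the restricted condition number
$$\kappa=\frac{1+\delta}{1-\delta}.$$
Our algorithm, SAP (Shrink And Project), takes one SVP step from a suitably chosen Lasso solution. An *iteration* consists of $O(1)$ applications of $\mathcal A$ and $\mathcal A^T$ and one SVD truncated at rank $O(k)$. As in [18], arithmetic is exact.

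**Theorem 1.1.** *Suppose $\delta_{2k}\le\delta$ with $0<\delta<\sqrt2-1$. Let $b=\mathcal A(X^*)+e$, where $\operatorname{rank}X^*\le k$ and $e\neq0$. For $\epsilon\in(0,1]$, SAP finds $X$ of rank at most $k$ with*
$$\|\mathcal A(X)-b\|^2\le\Big(\frac{1+\delta}{1-\delta}+\epsilon\Big)\|e\|^2$$
*in $O_\delta\big(\log(2+\|b\|/\|e\|)+\epsilon^{-1}\log^2(2/\epsilon)\big)$ iterations.*

This follows from the case $t=2$ of the next theorem, which also covers noiseless data.

**Theorem 1.2 (Main).** *Let $t\ge2$ be an integer, let $\delta\in(0,1)$, and suppose*
$$\delta_{tk}\le\delta,\qquad \frac{4\delta}{1-\delta^2}<t. \tag{1}$$
*For every $b$, every $\epsilon\in(0,1]$ and every integer $J\ge0$, SAP finds $X$ of rank at most $k$ with*
$$f(X)\le(\kappa+\epsilon)\,\mathrm{OPT}+\epsilon\,2^{-J}\|b\|^2$$
*in $O_{\delta,t}\big(J+\epsilon^{-1}\log^2(2/\epsilon)\big)$ iterations.*

**Theorem 1.3.** *Assume the Exponential Time Hypothesis (ETH). Fix $\delta\in(0,1)$ and $\epsilon>0$. No polynomial-time algorithm always finds $X$ of rank at most $k$ with $f(X)\le(\kappa-\epsilon)\mathrm{OPT}$, even under the promise that $\delta_s\le\delta$ for every $s$.*

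These results strengthen the main theorem of [18] in three respects.

1. The factor $\left(\frac{1+\delta}{1-3\delta}\right)^2$ becomes $\frac{1+\delta}{1-\delta}$. This is $5/3$ at $\delta=1/4$ and $2$ at $\delta=1/3$. In particular, for $\delta_{2k}\le1/3$ and small $\epsilon$, RIP gives $\|X-X^*\|\le3\|e\|$.
2. Under ETH, the new factor cannot be lowered by any polynomial-time algorithm.
3. The assumption $\delta_{2k}<1/3$ is relaxed to $\delta_{2k}<\sqrt2-1$, and every $\delta<1$ is allowed at a higher rank. The output rank and the logarithmic dependence on $\|b\|/\|e\|$ are preserved.

Our improvement over [6, 22, 24] is in the factor. We do not enlarge their recovery range.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 discusses related work and the origin of our tools.

## 2 Shrink And Project (SAP)

Let $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ be the singular values of $Z$, and let $\|Z\|_*$ be their sum. Let $\mathcal P_k(Z)$ be a best rank-$k$ approximation of $Z$. The operator $\mathcal S_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. Put
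$$T(Z)=\sum_{i>k}\sigma_i(Z),\qquad \mu=1/\kappa,\qquad\theta=1-\mu,\qquad q=t-1 .$$
The second condition in (1) then reads
$$\theta(1+\kappa)=\kappa-\mu<t. \tag{2}$$

Suppose first that $\mathcal A$ is a $\delta$-isometry on *all* matrices, and let $Y$ be the unconstrained least-squares solution. Then $f(Z)=f(Y)+\|\mathcal A(Z-Y)\|^2$, which gives $f(\mathcal P_k(Y))\le\kappa\,\mathrm{OPT}$. Under RIP the map $\mathcal A$ may have a large kernel, and this argument fails.

We replace $Y$ by a Lasso solution $M$ with penalty $\lambda$. We choose $\lambda$ so that the squared residual reaches $(1+\kappa)k\lambda^2$ or the tail $T(M)$ reaches $\kappa k\lambda/2$. In either case, the slack in the comparison with $\kappa\,\mathrm{OPT}$ pays for both the shrinkage bias and the failure of RIP at high rank.

The algorithm works in rounds. A round receives a matrix $X_0$ of rank at most $k$ and a parameter $\rho\in(0,1/2]$. It rescales $\mathcal A$ and $b$ by $\sqrt{(1-\rho)/(1+\delta)}$ and considers
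$$\min_W\ \|\mathcal A(W)-b\|^2+\rho\|W-X_0\|^2+2\lambda\|W\|_* .$$
We solve this problem by iterating on the residual $r\in\mathbb R^d$. With the rescaled $\mathcal A$ and $b$, define
$$W(r,\lambda)=\rho^{-1}\mathcal S_\lambda\big(\rho X_0+\mathcal A^T r\big),\qquad G(r,\lambda)=\mathcal A^Tr+\rho\big(X_0-W(r,\lambda)\big),$$
$$H(r,\lambda)=\min\big\{(1+\kappa)k\lambda^2-\|r\|^2,\ \ \kappa k\lambda^2-2\lambda T(W(r,\lambda))\big\},$$
$$\Phi_\lambda(r)=\Pi_\lambda\big[(1-\eta)r+\eta\big(b-\mathcal A(W(r,\lambda))\big)\big].$$
Here $\Pi_\lambda$ is the projection onto the ball $\mathbb B_\lambda=\{r:\|r\|^2\le(1+\kappa)k\lambda^2\}$, and
$$\eta=\rho/c,\qquad c=1+\Big\lceil\max\Big\{t,\ \frac{(1+\mu)t}{t-\kappa+\mu}\Big\}\Big\rceil .$$
The constant $C_0\ge1$ and the loop lengths $L_1=O(\rho^{-1}\log(1/\rho))$ and $L_2=O(\log(1/\rho))$ are fixed in Lemma 3.7.

> **Algorithm 1: SAP**
>
> **Round**$(X_0,\rho)$:
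> 1. Rescale the original $\mathcal A,b$ as above. Set $\beta=\|\mathcal A(X_0)-b\|$. If $\beta=0$, return $X_0$.
> 2. Set $\lambda_-=0$, $\lambda_+=2\beta/\sqrt k$ and $r_+=\Phi_{\lambda_+}^{L_1}(0)$, the $L_1$-fold iterate.
> 3. Repeat $L_2$ times:
>    - Set $\lambda=(\lambda_-+\lambda_+)/2$ and $r=\Phi_\lambda^{L_1}(0)$.
>    - If $H(r,\lambda)>\rho\beta^2$, set $(r_+,\lambda_+)=(r,\lambda)$. Otherwise set $\lambda_-=\lambda$.
> 4. Return $\mathcal P_k\big(W(r_+,\lambda_+)+G(r_+,\lambda_+)\big)$.
>
> **Main loop:** Start from $X=0$. Apply $X\leftarrow\mathrm{Round}(X,1/(2C_0))$ a total of $J$ times. Output $\mathrm{Round}(X,\epsilon/(2\kappa C_0))$.

## 3 Analysis for Measurements Satisfying RIP

We use the inequalities of Weyl, Ky Fan and Mirsky, and Cauchy interlacing [4]. Mirsky's inequality is $\|Y-Z\|_*\ge\sum_i|\sigma_i(Y)-\sigma_i(Z)|$. We also use the subdifferential of the trace norm [23]. If $M=U\Sigma V^T$ is a compact SVD, then
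$$\partial\|M\|_*=\{UV^T+Q:\ U^TQ=0,\ QV=0,\ \sigma_1(Q)\le1\}. \tag{3}$$

In Sections 3.1 and 3.2 we assume (2), and $\mathcal B$ is any linear map such that
$$\mu\|Z\|^2\le\|\mathcal B(Z)\|^2\le\|Z\|^2\qquad\text{whenever }\operatorname{rank}Z\le tk. \tag{4}$$

### 3.1 Isometry Beyond Rank $tk$

We first measure how (4) degrades at higher rank. For $\tau,x\ge0$ let $\omega_\tau(x)=\tau^2-(\tau-x)_+^2$. This function is concave and nondecreasing in $x$, is at most $\tau^2$, and satisfies $\partial_\tau\omega_\tau(x)\le2x$. Define
$$\Omega_\tau(Z)=\sum_i\omega_\tau(\sigma_i(Z)),\qquad V_\ell(Z)=\max_{\tau\ge0}\big(\Omega_\tau(Z)-\ell\tau^2\big)\ge0 .$$
Weyl's inequality gives
$$\Omega_\tau(Y+Z)\le\tau^2\operatorname{rank}Y+\Omega_\tau(Z). \tag{5}$$

**Lemma 3.1.** *Every matrix $Z$ satisfies*
$$\mu\|Z\|^2-\theta V_{tk}(Z)\le\|\mathcal B(Z)\|^2\le\|Z\|^2+\theta V_{tk}(Z).$$
*If $Z$ has rank $s$, then $V_\ell(Z)=0$ for $s\le\ell$, and $V_\ell(Z)\le\|Z\|_*^2(1/\ell-1/s)$ for $s>\ell$.*

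*Proof.* For the first claim we may assume $s>tk$. Then there is $\tau>0$ with $\sum_i\min(\sigma_i,\tau)=tk\tau$.

Keep the singular vectors fixed and round the singular values at random, as follows. If some value lies in $(0,\tau)$, then at least two do, because the values in this interval sum to an integer multiple of $\tau$. Move two of them by a mean-zero multiple of $(1,-1)$, so that both stay in $[0,\tau]$ and one reaches an endpoint. Repeat until no value lies in $(0,\tau)$.

The resulting matrix $\tilde Z$ has rank $tk$ and mean $Z$. Its variance is
$$v=\mathbb E\|\tilde Z-Z\|^2=\sum_{\sigma_i<\tau}\sigma_i(\tau-\sigma_i)=\Omega_\tau(Z)-tk\tau^2\le V_{tk}(Z).$$
The process is a martingale whose increments have rank at most $2$. Orthogonality of martingale increments and (4) give
$$\mu v\le\mathbb E\|\mathcal B(\tilde Z-Z)\|^2\le v,\qquad \mu(\|Z\|^2+v)\le\mathbb E\|\mathcal B(\tilde Z)\|^2\le\|Z\|^2+v .$$
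The first claim follows because $\|\mathcal B(Z)\|^2=\mathbb E\|\mathcal B(\tilde Z)\|^2-\mathbb E\|\mathcal B(\tilde Z-Z)\|^2$.

If $s\le\ell$, then $\Omega_\tau(Z)\le\ell\tau^2$. If $s>\ell$, put $a=\|Z\|_*/s$. Concavity gives $\Omega_\tau(Z)-\ell\tau^2\le s\,\omega_\tau(a)-\ell\tau^2$. The right side increases for $\tau\le a$. For $\tau\ge a$ it equals $2sa\tau-sa^2-\ell\tau^2$, which is at most $s^2a^2/\ell-sa^2$. ∎

**Lemma 3.2.** *Suppose $\mathcal B^Tr$ has at least $p$ singular values that are at least $\lambda>0$. Then*
$$\|r\|^2\ge p\lambda^2\quad\text{if }p\le tk,\qquad\quad \|r\|^2\ge\frac{\lambda^2}{\mu/p+\theta/(tk)}\quad\text{if }p>tk .$$

*Proof.* Let $Z=\sum_{i\le p}u_iv_i^T$, formed from the top singular vectors of $\mathcal B^Tr$. Then $p\lambda\le\langle r,\mathcal B(Z)\rangle\le\|r\|\,\|\mathcal B(Z)\|$. By Lemma 3.1, $\|\mathcal B(Z)\|^2$ is at most $p$ in the first case and at most $\mu p+\theta p^2/(tk)$ in the second. ∎

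### 3.2 One Projection Step from a Lasso Solution

We next bound the error of every rank-$k$ competitor from below. A competitor need not share singular vectors with the Lasso solution. The following inequality reduces the comparison to the diagonal case.

**Lemma 3.3.** *Let $D\in\mathbb R^{n\times n}$ have lower right block $-\operatorname{diag}(\nu_1,\dots,\nu_{n-k})$, where $\nu_1\ge\dots\ge\nu_{n-k}\ge0$. Let $\lambda>0$. Let $\varphi$ be convex and continuously differentiable on $[0,\infty)$, with $\varphi'\ge-2\lambda$ and $\varphi'(z)=2\lambda$ for some $z\ge0$. Then*
$$\sum_i\varphi(\sigma_i(D))-2\lambda\operatorname{tr}D\ \ge\ k\big(\varphi(z)-2\lambda z\big)+\sum_i\big(\varphi(\nu_i)+2\lambda\nu_i\big).$$

*Proof.* Write $\sigma_i=\sigma_i(D)$, and let $D_{11}$ be the upper left $k\times k$ block. For $0\le j\le n-k$ we have
$$\sum_{i\le k+j}\sigma_i-\sum_{i>k+j}\sigma_i\ \ge\ \operatorname{tr}D_{11}+\sum_{i\le j}\nu_i-\sum_{i>j}\nu_i, \tag{6}$$
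$$\sum_{i\le j}\sigma_i\ \ge\ \sum_{i\le j}\nu_i . \tag{7}$$
Inequality (7) is Ky Fan's. To prove (6), let $E=\operatorname{diag}(I_k,-I_j,0)$. For $\gamma>0$, Mirsky's inequality gives
$$\|\gamma E-D\|_*-\gamma(k+j)\ge-\sum_{i\le k+j}\sigma_i+\sum_{i>k+j}\sigma_i .$$
As $\gamma\to\infty$, the left side tends to the derivative of the trace norm at $E$ in the direction $-D$. By (3) this derivative is $-\langle E,D\rangle+\sum_{i>j}\nu_i$, and (6) follows.

Let $w=\varphi'/2$. Let $a_1\ge\dots\ge a_n$ be the sorted list consisting of the $\nu_i$ and $k$ copies of $z$. Every $x\ge-\lambda$ satisfies
$$x=\frac12\int_{-\lambda}^{\lambda}\big(2\cdot\mathbf 1[x>s]-1\big)\,ds+\int_\lambda^\infty\mathbf 1[x>s]\,ds .$$
Put $j(s)=\#\{i:w(\nu_i)>s\}$. For $s<\lambda$, we have $w(a_i)>s$ exactly when $i\le k+j(s)$. For $s>\lambda$, we have $w(a_i)>s$ exactly when $i\le j(s)$. Take $j=j(s)$, integrate one half of (6) over $(-\lambda,\lambda)$, and integrate (7) over $(\lambda,\infty)$. Adding the results gives
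$$\sum_iw(a_i)\sigma_i\ge\lambda\operatorname{tr}D_{11}+\sum_iw(\nu_i)\nu_i .$$
By convexity,
$$\sum_i\varphi(\sigma_i)\ge\sum_i\varphi(a_i)+2\sum_iw(a_i)(\sigma_i-a_i)\ge k\varphi(z)+\sum_i\varphi(\nu_i)+2\lambda(\operatorname{tr}D_{11}-kz).$$
Substituting $\operatorname{tr}D_{11}=\operatorname{tr}D+\sum_i\nu_i$ completes the proof. ∎

**Lemma 3.4.** *Let $\lambda>0$, $G\in\lambda\,\partial\|M\|_*$ and $N=M-\mathcal P_k(M)$. Suppose $T=T(M)\le qk\lambda/\theta$. If $\operatorname{rank}X^*\le k$ and $D=X^*-M$, then*
$$\|\mathcal B(D)\|^2-2\langle G,D\rangle\ \ge\ \mu\|N\|^2+2\lambda T-\kappa k\lambda^2-\theta V_{qk}(N).$$

*Proof.* By Lemma 3.1, it suffices to prove the same lower bound, for every $\tau\ge0$, on
$$E_\tau=\mu\|D\|^2-\theta\,\Omega_\tau(D)+\theta tk\tau^2-2\langle G,D\rangle .$$
This quantity does not involve $\mathcal B$. We may therefore pad all matrices with zeros and assume they are $n\times n$ with $n>k$.

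By (3), $G/\lambda$ is a convex combination of orthogonal matrices in $\partial\|M\|_*$. Since $E_\tau$ is affine in $G$, we may assume that $G/\lambda$ is orthogonal. Multiplying all matrices on the left by its transpose, we may assume $G=\lambda I$ and $M\succeq0$.

Choose an orthonormal basis whose last $n-k$ vectors lie in $\ker X^*$ and diagonalize the compression of $M$ to their span. In this basis $D$ has the form required by Lemma 3.3. Interlacing gives $\nu_i\ge\sigma_{k+i}(M)=\sigma_i(N)$.

Set $\zeta=(\theta\tau-\lambda)_+$ and
$$\varphi(x)=\mu x^2-\theta\,\omega_\tau(x)+\omega_\zeta(x),\qquad\text{so that}\qquad\tfrac12\varphi'(x)=\max\{-\lambda,\ \mu x-\theta(\tau-x)_+\}.$$
Thus $\varphi$ is convex, $\varphi(x)+2\lambda x$ is nondecreasing, and $\varphi'(z)=2\lambda$ for some $z\ge\zeta$. Moreover,
$$\varphi(z)-2\lambda z\ge\mu z^2-2\lambda z-\theta\tau^2+\zeta^2\ge-\kappa\lambda^2-\theta\tau^2+\zeta^2 .$$
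Lemma 3.3 now gives
$$\sum_i\varphi(\sigma_i(D))-2\lambda\operatorname{tr}D\ge k(\zeta^2-\kappa\lambda^2-\theta\tau^2)+\mu\|N\|^2-\theta\,\Omega_\tau(N)+\Omega_\zeta(N)+2\lambda T .$$
The left side equals $E_\tau-\theta tk\tau^2+\Omega_\zeta(D)$. Since $D+N$ has rank at most $2k$, (5) gives $\Omega_\zeta(D)\le2k\zeta^2+\Omega_\zeta(N)$. Therefore
$$E_\tau\ge\mu\|N\|^2+2\lambda T-\kappa k\lambda^2-\Big[\theta\big(\Omega_\tau(N)-qk\tau^2\big)+k\zeta^2\Big].$$

It remains to bound the bracket by $\theta V_{qk}(N)$. Put $\tau_0=\lambda/\theta$. If $\tau\le\tau_0$, then $\zeta=0$ and the bound holds by definition. If $\tau>\tau_0$, then $\Omega_\tau(N)\le\Omega_{\tau_0}(N)+2T(\tau-\tau_0)$. Since $T\le qk\tau_0$, this gives
$$\Omega_\tau(N)-qk\tau^2\le V_{qk}(N)-qk(\tau-\tau_0)^2 .$$
Finally, $k\zeta^2=k\theta^2(\tau-\tau_0)^2\le\theta qk(\tau-\tau_0)^2$. ∎

We can now prove the central inequality. When the quantity $\Gamma$ below vanishes, it gives the factor $\kappa$ exactly.

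**Lemma 3.5.** *Let $F(Z)=\|\mathcal B(Z)-y\|^2$, and let $M$ minimize $F+2\lambda\|\cdot\|_*$ for some $\lambda>0$. Put $R=F(M)$, $T=T(M)$, $G=\mathcal B^T(y-\mathcal B(M))$ and*
$$\Gamma=\min\{(1+\kappa)k\lambda^2-R,\ \ \kappa k\lambda^2-2\lambda T\}.$$
*Suppose $T\le\kappa k\lambda/2$, and let $X=\mathcal P_k(M+G)$. Then every $X^*$ of rank at most $k$ satisfies*
$$F(X)\le\kappa F(X^*)+(\kappa-1)\Gamma, \tag{8}$$
$$F(X^*)\ge k\lambda^2-\Gamma. \tag{9}$$

*Proof.* Optimality of $M$ means that $G\in\lambda\,\partial\|M\|_*$. For every $Z$,
$$F(Z)=R-2\langle G,Z-M\rangle+\|\mathcal B(Z-M)\|^2 .$$
Note also that (8) is equivalent to $F(X^*)-\mu F(X)\ge-\theta\Gamma$. Let $p=\operatorname{rank}M$.

*Case 1: $p\le k$.* Here $T=0$. Put $g=\sum_{i\le k}\sigma_i(G)^2\le k\lambda^2$. For $\alpha>0$, (3) shows that $M+G/\alpha$ and $G/\alpha$ have the same singular values beyond the $k$-th. Completing the square,
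$$\min_{\operatorname{rank}Z\le k}\big(\alpha\|Z-M\|^2-2\langle G,Z-M\rangle\big)=-g/\alpha,$$
and the minimum is attained at $\mathcal P_k(M+G/\alpha)$.

Taking $\alpha=1$ and $\alpha=\mu$ and using (4), we get $F(X)\le R-g$ and $F(X^*)\ge R-\kappa g$. In particular $R\ge g$. Hence
$$F(X^*)-\mu F(X)\ge\theta\big(R-(1+\kappa)g\big)\ge\theta\max\{R-(1+\kappa)k\lambda^2,\ -\kappa k\lambda^2\}=-\theta\Gamma .$$
Also $F(X^*)\ge\max\{R-\kappa k\lambda^2,0\}\ge k\lambda^2-\Gamma$.

*Case 2: $p>k$.* By (3), for a suitable SVD of $M$ we have
$$X-M=\lambda\sum_{i\le k}u_iv_i^T-N,\qquad N=M-\mathcal P_k(M).$$
Put $V=V_{qk}(N)$. By (5), $V_{tk}(X-M)\le V$. Since $\langle G,X-M\rangle=k\lambda^2-\lambda T$, Lemma 3.1 gives
$$F(X)\le R-k\lambda^2+2\lambda T+\|N\|^2+\theta V .$$
By (2), $\kappa<q+2$. Hence $\theta T\le(\kappa-1)k\lambda/2\le qk\lambda$, and Lemma 3.4 gives
$$F(X^*)\ge R-\kappa k\lambda^2+2\lambda T+\mu\|N\|^2-\theta V .$$
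Let $S=R+2\lambda T-(1+\kappa)k\lambda^2-(1+\mu)V$. The last two displays imply
$$F(X^*)-\mu F(X)\ge\theta S,\qquad F(X^*)\ge k\lambda^2+S .$$
It therefore suffices to show that $S\ge-\Gamma$. This amounts to the two inequalities
$$(1+\mu)V\le2\lambda T,\qquad(1+\mu)V\le R-k\lambda^2. \tag{10}$$

For the first, Lemma 3.1 and $\kappa+1<q+3\le4q$ give
$$(1+\mu)V\le\frac{(1+\mu)T^2}{qk}\le\frac{(\kappa+1)\lambda T}{2q}\le2\lambda T .$$

For the second, note that $G$ has at least $p$ singular values equal to $\lambda$, so Lemma 3.2 bounds $R$ from below. There are three possibilities.

- Suppose $p\le tk$. Then $V=0$ and $R\ge p\lambda^2\ge k\lambda^2$.

- Suppose $p>tk$ and $t\ge3$. Lemma 3.2, applied to $tk$ singular values, gives $R-k\lambda^2\ge qk\lambda^2$. Condition (2) forces $\kappa\le t+\frac13$. As $q\ge2$, we get $\kappa(\kappa+1)\le(q+\frac43)(q+\frac73)\le4q^2$. Thus
$$(1+\mu)V\le\frac{\kappa(\kappa+1)}{4q}\,k\lambda^2\le qk\lambda^2 .$$

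- Suppose $p>2k$ and $t=2$. Then $\kappa<1+\sqrt2$, so $\mu>2/5$ and $\kappa(\kappa+1)/4<2.1$. Put $u=1-k/(p-k)\in(0,1)$, so that $k/p=(1-u)/(2-u)$. Lemmas 3.1 and 3.2 give
$$\frac{(1+\mu)V}{k\lambda^2}\le2.1\,u,\qquad\frac{R}{k\lambda^2}-1\ge\frac{4-2u}{2-(1+\mu)u}-1\ge\frac{10-3u}{10-7u}.$$
The last fraction exceeds $2.1\,u$, because $14.7u^2-24u+10$ has discriminant $576-588<0$.

This proves (10). ∎

### 3.3 Convergence

Fix one round with $\beta>0$, and use the rescaled $\mathcal A$ and $b$. The letter $C$ denotes constants that depend only on $\delta$ and $t$.

Both $\mathcal A/\sqrt{1-\rho}$ and the augmented map $\mathcal B(Z)=(\mathcal A(Z),\sqrt\rho\,Z)$ satisfy (4). By the definition of $\mathcal S_\lambda$ and (3), we have $G(r,\lambda)\in\lambda\,\partial\|W(r,\lambda)\|_*$. Consequently, for *every* $r$,
$$W=W(r,\lambda)\ \text{ minimizes }\ \|\mathcal B(\cdot)-y\|^2+2\lambda\|\cdot\|_*\ \text{ for }\ y=\big(r+\mathcal A(W),\ \sqrt\rho\,X_0\big). \tag{11}$$
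For this problem, the quantities of Lemma 3.5 satisfy $G=G(r,\lambda)$ and $R\ge\|r\|^2$, so $\Gamma\le H(r,\lambda)$. An inexact solve is thus an exact solve for perturbed data.

**Lemma 3.6.** *Let $\lambda,\lambda'\ge0$, $r\in\mathbb B_\lambda$ and $r'\in\mathbb B_{\lambda'}$. Then $\operatorname{rank}W(r,\lambda)\le ck$ and*
$$\|W(r,\lambda)-W(r',\lambda')\|\le\frac C\rho\big(\|r-r'\|+\sqrt k\,|\lambda-\lambda'|\big). \tag{12}$$
*The map $\Phi_\lambda$ is a $(1-\eta)$-contraction of $\mathbb B_\lambda$. Its fixed point $r_\lambda$ satisfies*
$$\|r_\lambda-r_{\lambda'}\|\le C\rho^{-1}\sqrt k\,|\lambda-\lambda'| .$$

*Proof.* If $\lambda=0$, then $r=0$ and $W=X_0$. Otherwise, let $p$ count the singular values of $\mathcal A^Tr$ that are at least $\lambda$. Apply Lemma 3.2 to $\mathcal A/\sqrt{1-\rho}$. Either $p\le tk$, or
$$\frac{\mu k}p\ge\frac1{1+\kappa}-\frac\theta t=\frac{t-\kappa+\mu}{(1+\kappa)t}>0 .$$
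In both cases $p\le(c-1)k$. Weyl's inequality then gives $\operatorname{rank}W\le k+p\le ck$.

Write $W,G$ and $W',G'$ for the values at the two points, and let $Z=W-W'$. This matrix has rank at most $2ck$, so $\|Z\|_*\le\sqrt{2ck}\,\|Z\|$. Splitting it into $c$ orthogonal pieces of rank at most $2k$ gives $\|\mathcal A(Z)\|\le\sqrt c\,\|Z\|$.

The subgradient inequalities give $\langle G-G',Z\rangle\ge(\lambda-\lambda')(\|W\|_*-\|W'\|_*)$. Since $G-G'=\mathcal A^T(r-r')-\rho Z$, we obtain
$$\rho\|Z\|^2\le\langle r-r',\mathcal A(Z)\rangle+|\lambda-\lambda'|\,\|Z\|_* .$$
This proves (12).

When $\lambda=\lambda'$, the same inequality gives $\langle r-r',\mathcal A(Z)\rangle\ge\eta\|\mathcal A(Z)\|^2$. As $\eta\le1/2$,
$$\|(1-\eta)(r-r')-\eta\mathcal A(Z)\|^2\le(1-\eta)^2\|r-r'\|^2 .$$
The projection $\Pi_\lambda$ is nonexpansive, so $\Phi_\lambda$ is a $(1-\eta)$-contraction.

Finally, let $\lambda'\le\lambda$, so that $r_{\lambda'}\in\mathbb B_\lambda$. The radii of the two balls differ by $\sqrt{(1+\kappa)k}\,(\lambda-\lambda')$. Together with (12), this gives $\|\Phi_\lambda(r_{\lambda'})-\Phi_{\lambda'}(r_{\lambda'})\|\le C\sqrt k(\lambda-\lambda')$. Hence
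$$\|r_\lambda-r_{\lambda'}\|\le(1-\eta)\|r_\lambda-r_{\lambda'}\|+C\sqrt k(\lambda-\lambda'),$$
which gives the last claim. ∎

**Lemma 3.7.** *There is a constant $C_0\ge1$, depending only on $\delta$ and $t$, such that for suitable $L_1=O(\rho^{-1}\log(1/\rho))$ and $L_2=O(\log(1/\rho))$, the matrix $X=\mathrm{Round}(X_0,\rho)$ satisfies*
$$f(X)\le\kappa\,\mathrm{OPT}+C_0\,\rho\,f(X_0).$$

*Proof.* The claim is invariant under rescaling, so we use the rescaled data, for which $f(X_0)=\beta^2$. Let $\bar\lambda=2\beta/\sqrt k$ and $h(\lambda)=H(r_\lambda,\lambda)$. By Lemma 3.6, $h$ is continuous, and $h(0)=0$. If $h(\lambda)>0$, then $r_\lambda$ is interior to $\mathbb B_\lambda$, and the fixed-point equation becomes
$$b=r_\lambda+\mathcal A(W(r_\lambda,\lambda)). \tag{13}$$

*The initial interval.* Suppose $\lambda\ge\bar\lambda$ and $h(\lambda)>0$. By (11) and (13), Lemma 3.5 applies with $y=(b,\sqrt\rho X_0)$. Taking $X^*=X_0$ in (9) gives $h(\lambda)\ge k\lambda^2-\beta^2\ge3\beta^2$. So $h$ takes no value in $(0,3\beta^2)$ on $[\bar\lambda,\infty)$. For large $\lambda$ we have $r_\lambda=b$, $W=0$ and $h(\lambda)>0$. By continuity, $h(\bar\lambda)\ge3\beta^2$.

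*Accuracy.* Consider $\lambda,\lambda'\le\bar\lambda$, $r\in\mathbb B_\lambda$ and $r'\in\mathbb B_{\lambda'}$. The function $T$ is $1$-Lipschitz in the trace norm and vanishes at $W(0,0)=X_0$. Lemma 3.6 therefore gives $T(W(r,\lambda))\le C\sqrt k\beta/\rho$, and then
$$|H(r,\lambda)-H(r',\lambda')|\le\frac{C\beta}\rho\big(\|r-r'\|+\sqrt k\,|\lambda-\lambda'|\big),\qquad|h(\lambda)-h(\lambda')|\le\frac{C\beta}{\rho^2}\sqrt k\,|\lambda-\lambda'| .$$
Each computed $r=\Phi_\lambda^{L_1}(0)$ lies within $C(1-\eta)^{L_1}\beta$ of $r_\lambda$. We can thus choose $L_1$ of the stated order so that
$$|H(r,\lambda)-h(\lambda)|\le\rho\beta^2,\qquad\big\|r+\mathcal A(W(r,\lambda))-r_\lambda-\mathcal A(W(r_\lambda,\lambda))\big\|\le\rho\beta. \tag{14}$$
We can also choose $L_2$ of the stated order so that $|h(\lambda_+)-h(\lambda_-)|\le\rho\beta^2$ when the bisection ends.

*The output.* By (14) and the bound on $h(\bar\lambda)$, the bisection maintains
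$$H(r_+,\lambda_+)>\rho\beta^2,\qquad h(\lambda_-)\le2\rho\beta^2 .$$
At termination, therefore, $h(\lambda_+)>0$ and $0<H(r_+,\lambda_+)\le4\rho\beta^2$. Put $b'=r_++\mathcal A(W(r_+,\lambda_+))$. By (13) and (14), $\|b'-b\|\le\rho\beta$.

Let $X^*$ attain $\mathrm{OPT}$. It exists because RIP makes $f$ coercive on the closed set of matrices of rank at most $k$. By (11) and (8),
$$\|\mathcal A(X)-b'\|^2\le\kappa\big(\|\mathcal A(X^*)-b'\|^2+\rho\|X^*-X_0\|^2\big)+4\kappa\rho\beta^2 .$$
Since $\mathrm{OPT}\le\beta^2$, we have $\|\mathcal A(X^*)-b'\|^2\le\mathrm{OPT}+3\rho\beta^2$. Also $\|\mathcal A(X^*-X_0)\|\le2\beta$, so RIP gives $\|X^*-X_0\|^2\le8\kappa\beta^2$. Hence $\|\mathcal A(X)-b'\|^2\le\kappa\,\mathrm{OPT}+C\rho\beta^2$. Replacing $b'$ by $b$ adds at most a further $C\rho\beta^2$. ∎

*Proof of Theorem 1.2.* By Lemma 3.7, each of the first $J$ rounds gives $f(X)\le\kappa\,\mathrm{OPT}+\frac12f(X_0)$. After these rounds,
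$$f(X)\le2\kappa\,\mathrm{OPT}+2^{-J}\|b\|^2 .$$
The last round has $C_0\rho=\epsilon/(2\kappa)$, which gives the stated bound. A round uses $O(L_1L_2)$ iterations. This is $O(1)$ for each of the first $J$ rounds and $O(\epsilon^{-1}\log^2(2/\epsilon))$ for the last. ∎

*Proof of Theorem 1.1.* For $t=2$, the second condition in (1) is $\delta<\sqrt2-1$. Apply Theorem 1.2 with $\epsilon/2$ in place of $\epsilon$ and $J=\lceil\log_2(1+\|b\|^2/\|e\|^2)\rceil$, and use $\mathrm{OPT}\le\|e\|^2$. ∎

## 4 Optimality of the Factor

We reduce from the best separable state problem. For a Hermitian operator $0\preceq\Lambda\preceq I$ on $\mathbb C^s\otimes\mathbb C^s$, let
$$h_{\rm Sep}(\Lambda)=\max_{\|x\|=\|y\|=1}\langle x\otimes y,\ \Lambda(x\otimes y)\rangle .$$

**Theorem 4.1 (Harrow and Montanaro [9, Sections 3–4]).** *Assume ETH and fix $\gamma\in(0,1/2)$. No algorithm running in time $\mathrm{poly}(s)$ distinguishes $h_{\rm Sep}(\Lambda)\ge1-\gamma$ from $h_{\rm Sep}(\Lambda)\le\gamma$.*

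Their reduction builds on the 3-SAT protocol of [1]. The arbitrarily small soundness comes from [9, Lemmas 6 and 7]. We first restate the problem in terms of real projections.

**Lemma 4.2.** *Let $n=2s^2$. From $\Lambda$ one can compute in polynomial time a symmetric operator $0\preceq\mathcal T\preceq I$ on $\mathbb R^{n\times n}$ such that*
$$\max\{\langle Q,\mathcal T(Q)\rangle:\ Q\text{ an orthogonal projection of rank }2\}=2\,h_{\rm Sep}(\Lambda).$$

*Proof.* Identify complex $s^2\times s^2$ matrices with $(\mathbb C^s)^{\otimes4}$, so that $vv^*=v\otimes\bar v$. Let $\mathcal L$ act as $\Lambda$ on the first and fourth factors, and as the identity on the other two.

For a unit vector $v$, the reduced state of $v\otimes\bar v$ on the first and fourth factors is a tensor product of two density matrices. It is therefore a mixture of pure product states, and
$$\langle vv^*,\mathcal L(vv^*)\rangle\le h_{\rm Sep}(\Lambda).$$
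Equality holds at $v_0=x\otimes\bar y$ for an optimal pair $x,y$.

Consider the real-linear isometry
$$\mathcal R(Z)=\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix},$$
and set $\mathcal T=\mathcal R\mathcal L\mathcal R^T$. For a unit vector $w=(\operatorname{Re}v,\operatorname{Im}v)$ we have $\mathcal R^T(ww^T)=vv^*/\sqrt2$. Thus $\langle ww^T,\mathcal T(ww^T)\rangle\le h_{\rm Sep}(\Lambda)/2$.

A rank-two projection is a sum of two matrices of the form $ww^T$. The triangle inequality for the seminorm defined by $\mathcal T$ gives the upper bound. The rank-two projection $\sqrt2\,\mathcal R(v_0v_0^*)$ attains it. ∎

*Proof of Theorem 1.3.* Take $k=n-2$ and
$$\mathcal A=\big((1+\delta)I-2\delta\mathcal T\big)^{1/2},\qquad b=\mathcal A(I_n).$$
All isometry constants of $\mathcal A$ are at most $\delta$, and $f(X)=\|\mathcal A(I_n-X)\|^2$.

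Suppose $h_{\rm Sep}(\Lambda)\ge1-\gamma$. Let $Q$ attain the maximum in Lemma 4.2. The matrix $I_n-Q$ has rank $k$, so
$$\mathrm{OPT}\le\|\mathcal A(Q)\|^2\le2(1-\delta+2\delta\gamma). \tag{15}$$

Suppose instead that $h_{\rm Sep}(\Lambda)\le\gamma$. Given $X$ of rank at most $k$, let $Q$ project onto a two-dimensional subspace of $\ker X$. Then $\langle I_n-X,Q\rangle=2$. Convexity of $x\mapsto(1+\delta-2\delta x)^{-1}$ on $[0,1]$ gives
$$\mathcal A^{-2}\preceq\frac{I+(\kappa-1)\mathcal T}{1+\delta}.$$
By the Cauchy–Schwarz inequality and Lemma 4.2,
$$f(X)\ge\frac4{\langle Q,\mathcal A^{-2}(Q)\rangle}\ge\frac{2(1+\delta)}{1+(\kappa-1)\gamma}. \tag{16}$$

The ratio of the bound in (16) to the bound in (15) tends to $\kappa$ as $\gamma\to0$. For a small fixed $\gamma$, the value of a $(\kappa-\epsilon)$-approximate solution therefore distinguishes the two cases. This contradicts Theorem 4.1.

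To obtain rational input, run the construction with a slightly smaller $\delta$, round $\mathcal A$ to operator-norm accuracy $1/n$, and set $b=\mathcal A(I_n)$ afterwards. Since $\mathcal A$ is well conditioned, rounding multiplies every value of $f$ by $1+O(1/n)$. Both the promise and the gap survive for large $n$. ∎

The large value of $k/n$ is inessential. We can embed the instance as a corner of a polynomially larger matrix and measure all other entries directly, with target value zero. The rank is then an arbitrarily small fixed power of the dimension.

## 5 Computational Issues and Related Work

By Lemma 3.6, every iterate $W(r,\lambda)$ has rank at most $ck$. As in SVP, each step needs only a partial SVD of a low-rank matrix plus $\mathcal A^Tr$. The final projection reuses that SVD. The constant $c$ grows as the second condition in (1) approaches equality, and we have not optimized the iteration count.

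The table compares guarantees for noisy measurements.

| Method | Assumption | Output rank | Bound on $f(X)/\lVert e\rVert^2$ |
|---|---|---|---|
| ADMiRA [14] | $\delta_{4k}\le0.04$ | $k$ | a constant |
| SVP [18] | $\delta_{2k}<1/3$ | $k$ | $\left(\frac{1+\delta}{1-3\delta}\right)^2+\epsilon$ |
| Trace norm [6, 22], then truncation | $\delta_{2k}<1/\sqrt2$ | $k$ | a constant bounded away from $1$ |
| Hard thresholding at larger rank [10] | RIP at rank $O(\kappa^2k)$ | $O(\kappa^2k)$ | $1+\epsilon$ |
| **SAP** | $\delta_{2k}<\sqrt2-1$, or (1) | $k$ | $\frac{1+\delta}{1-\delta}+\epsilon$, optimal under ETH |

Three other lines of work address different questions.

- **Isometry conditions for hard thresholding.** Zhao and Luo [25] prove recovery of sparse vectors for $\delta_{3k}<(\sqrt5-1)/2$.
- **Relaxed rank or sparsity.** The relaxation needed to reach $\mathrm{OPT}$ is studied in [3, 10, 16]. For sparse vectors, Lin, Mirrokni and Woodruff [15] prove a conditional lower bound on it. Like ours, their instances add a multiple of the identity to a hard quadratic form.
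- **Greedy approximation.** Results such as [11] approximate the decrease $f(0)-\mathrm{OPT}$. A constant-factor guarantee for that quantity gives no multiplicative bound on the residual.

Several of our tools come from earlier work. The map $\Phi_\lambda$ is a projected version of the dual iteration of Cai, Candès and Shen [5]; see also Lai and Yin [13]. The outer loop follows the proximal point method [21]. Lemma 3.1 adapts the sparse decomposition of Cai and Zhang [6], using the pivotal rounding of Deville and Tillé [7]. The quantity $\|Z\|^2+V_\ell(Z)$ is the squared $\ell$-support norm [2] of the singular values. The use of Mirsky's inequality in (6) follows Oymak, Mohan, Fazel and Hassibi [19]. Lemma 3.2 refines a standard counting argument for the Lasso, and McRae [17] gives related rank bounds under RIP. The final step is the SVP update of [18], whose vector counterpart appears in [8]. Sharp oracle inequalities for the untruncated matrix Lasso, which carry an additive remainder, appear in [12].

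The new ingredients are the lower bound of Lemma 3.4, the choice of penalty that gives the exact factor in Lemma 3.5, and the reduction in Section 4.

## 6 Conclusion and Future Work

Under ETH, the best efficiently achievable factor in the noisy guarantee of Meka, Jain and Dhillon is $(1+\delta)/(1-\delta)$. This holds throughout their range of isometry constants, and up to $\delta_{2k}<\sqrt2-1$. A first-order method comes within any $\epsilon$ of this factor without increasing the output rank.

Two questions remain open. The first is the optimal factor when only $\delta_{2k}$ is bounded and $\sqrt2-1\le\delta_{2k}<1/\sqrt2$; we do not claim that $\sqrt2-1$ is the true endpoint. The second is whether the dependence of the iteration count on $1/\epsilon$ can be made logarithmic.
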